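# When to stop the Unadjusted Langevin Algorithm: a certified, nearly optimal horizon for every smooth log-concave target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu\propto e^{-U}$ on $\mathbb R^d$, where $U$ is convex and $C^2$ with $L$-Lipschitz gradient. We give a rule that chooses the number of iterations of the Unadjusted Langevin Algorithm from coupled trajectories, with no knowledge of the curvature, spectral gap or normalising constant. For any step $h\le1/L$, the rule certifies with high probability a horizon after which the relative entropy stays within $\varepsilon$ of its limit, which is at most $Lhd$. If $h$ is below a constant multiple of $1/(L\sqrt d)$, the rule stops within a factor $O(\log 2d)$ of the first iteration at which the algorithm is within $1/4$ of $\mu$ in total variation. The proof shows that a convex Langevin chain cannot appear stationary before it has converged. It also shows that two stationary Langevin diffusions driven by the same noise merge at the rate of the spectral gap, without strong convexity. The constants in these results are absolute but large.

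## 1 Introduction

**Motivation:** We want to sample from $\mu(\theta)=e^{-U(\theta)}/Z$, where $U$ is convex and $\nabla U$ is $L$-Lipschitz. This law is invariant for the Langevin diffusion
$$dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dB_t. \tag{1}$$
The Unadjusted Langevin Algorithm (ULA) is the Euler scheme
$$\theta_{k+1}=\theta_k-h\nabla U(\theta_k)+\sqrt{2h}\,\xi_{k+1}, \tag{2}$$
with independent standard Gaussian vectors $\xi_k$. Let $m_k$ be the law of $\theta_k$ and let $J_k=\mathrm{KL}(m_k|\mu)$.

To reach $J_k\le\varepsilon$, one must choose a step and a horizon. A safe step can be computed from $L$, $d$ and $\varepsilon$. The horizon depends on features of $U$ that the user rarely knows.

The preprint [S], from which this work starts, prescribes the horizon through the constants of a Kurdyka–Łojasiewicz condition $\nabla^2U\succeq cU^{-r}I_d$, which it takes as known. It then monitors $J_k$ on simulated trajectories, using a kernel density estimate and the value of $Z$, in dimension up to 30. Behind both devices is one question: how can the user know that the algorithm has converged?

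**State of the art:** A priori bounds (Dalalyan, 2017; Durmus et al., 2019; Erdogdu and Hosseinzadeh, 2021; Chewi et al., 2022; Pedrotti and Whalley, 2026) need a curvature constant, an isoperimetric constant or the initial distance to $\mu$. They describe the worst target in a class.

Diagnostics such as that of Gelman and Rubin (1992) use the trajectories, but can accept a chain that has not converged. For general chains, deciding convergence is computationally hard (Bhatnagar et al., 2011). Rigorous estimates of mixing times exist on finite spaces, at a cost that grows with the number of states (Hsu et al., 2019). Wainwright (2026) certifies schedules for diffusion models from data.

The closest methods use coupled chains (Johnson, 1996; Biswas et al., 2019). Biswas et al. bound the distance to stationarity by an infinite series of expected distances between lagged copies. Their bound does not say when a finite simulation has seen all the terms that matter, or whether the coupling merges as fast as the chain mixes. For monotone chains, Propp and Wilson (1996) settled both points through the order structure.

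**Our framework:** We assume only convexity and smoothness. The benchmark is an oracle that knows the laws $m_k$ for the given target, starting point and step, and stops at the first good iteration.

**Our contribution:** We show that a single lagged distance, compared with the diffusive scale $\sqrt{2nh}$, decides convergence. This gives a stopping rule that is correct for every $h\le1/L$, and matches the oracle up to logarithms when $h\lesssim1/(L\sqrt d)$ (Theorem 1 and Corollary 2). To our knowledge, no earlier rule has both properties on this class.

Correctness comes from Theorem 3, which excludes pseudo-convergence. Efficiency comes from Theorem 4, which shows that the synchronous coupling of (1) merges at the rate of the spectral gap.

**Structure of the paper:** Section 2 states the results and Section 3 proves the main theorem. Section 4 treats synchronisation, and Section 5 the Kurdyka–Łojasiewicz case. Three lemmas are proved in the appendices.

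## 2 Assumptions and main result

### 2.1 Main assumptions on $U$

**Hypothesis $\mathcal H(L)$:** $U$ is $C^2$, $0\preceq\nabla^2U\preceq LI_d$, and $Z<\infty$.

Throughout, $\mathcal H(L)$ holds, $0<h\le1/L$, and $\theta_0=x_0$ is an arbitrary deterministic point. The kernel of (2) is $P$. We write $W_p$ for Wasserstein distances and $\mathrm{TV}(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$. The letter $C$ denotes absolute constants, which may change from line to line.

The spectral gap $\lambda$ is the largest number such that $\lambda\operatorname{Var}_\mu f\le\int|\nabla f|^2d\mu$ for all Lipschitz $f$. It is positive (Bobkov, 1999). We use four known facts.

- **(F1)** The chain satisfies a drift condition with an exponential Lyapunov function (Durmus and Moulines, 2017). Hence it has a unique invariant law $\mu_h$, with all moments finite, and $m_k\to\mu_h$ in total variation.
- **(F2)** If $\nu$ has a second moment, then $2h\,\mathrm{KL}(\nu P|\mu)\le W_2^2(\nu,\mu)-W_2^2(\nu P,\mu)+2Lh^2d$ (Durmus et al., 2019). Taking $\nu=\mu_h$ gives $J_\infty:=\mathrm{KL}(\mu_h|\mu)\le Lhd$.
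- **(F3)** If $\mu(\operatorname{dist}(\cdot,A)\le\rho)\ge2/3$ whenever $\mu(A)\ge1/2$, then $\lambda^{-1}\le C\rho^2$. This holds for every log-concave $\mu$ (Milman, 2009, 2011).
- **(F4)** An $s$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le s^2$ and $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2s^2/2}$.

### 2.2 The stopping rule

Let $\Phi_n(x)$ be the result of $n$ steps of (2) from $x$, with noises $\xi_1,\dots,\xi_n$. Let $\Phi_n'$ be an independent copy of this random map. Put
$$\sigma_n=\sqrt{2nh},\qquad \Delta_n=\Phi_n(x_0)-\Phi_n\big(\Phi_n'(x_0)\big),\qquad \kappa_n=\frac{\mathbb E|\Delta_n|}{\sigma_n}.$$
Thus one chain gets a head start of $n$ steps, and then both chains take $n$ steps with the same noise. A draw of $\Delta_n$ costs $3n$ gradient evaluations.

**Rule with confidence $1-\delta$, $\delta\in(0,1)$.** For $j=0,1,2,\dots$, set $n=2^j$ and
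$$N_j=\Big\lceil 36000\,\log\frac{2(j+1)(j+2)}{\delta}\Big\rceil .$$
Let $\hat\kappa_n$ be the average of $N_j$ independent copies of $|\Delta_n|/\sigma_n$. Stop at the first $n$ with $\hat\kappa_n\le1/30$, and call it $\hat n$.

The numbers $N_j$ do not depend on $d$. The rule uses at most $C\hat n\log(\log_2(4\hat n)/\delta)$ gradient evaluations. The final sample is drawn from a fresh run of (2).

### 2.3 Entropic convergence result

Define the oracle time
$$n_*=\inf\{k\ge1:\mathrm{TV}(m_k,\mu)\le1/4\}.$$

**Theorem 1.** *There are absolute constants $C_1,C_2$ with the following property. Assume $\mathcal H(L)$ and $h\le1/L$. With probability at least $1-\delta$, the rule stops and both statements below hold.*

*i) For every $\varepsilon\in(0,1)$ and every $k\ge C_1\hat n\log(2d\hat n/\varepsilon)$,*
$$|J_k-J_\infty|\le\varepsilon,\qquad\text{and hence}\qquad J_k\le Lhd+\varepsilon .$$

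*ii) If $h\le 1/(2000L\sqrt d)$, then $\hat n\le C_2\,n_*\log(2d)$.*

**Corollary 2.** *Let $\varepsilon\le1/8$ and $h\le\min\{\varepsilon/(2Ld),\,1/(2000L\sqrt d)\}$. Put*
$$k_\varepsilon=\min\{k\ge1:J_k\le\varepsilon\},\qquad \hat k=\lceil C_1\hat n\log(4d\hat n/\varepsilon)\rceil .$$
*With probability at least $1-\delta$, we have $J_k\le\varepsilon$ for all $k\ge\hat k$, and*
$$k_\varepsilon\le\hat k\le C\,k_\varepsilon\log(2d)\log(2dk_\varepsilon/\varepsilon).$$
*On the same event, the rule costs at most $Ck_\varepsilon\log(2d)\log(\log(4dk_\varepsilon)/\delta)$ gradient evaluations.*

So, for such a step, the rule matches up to logarithms every a priori bound on the horizon, without being told which assumptions hold. We add three comments.

- Convexity cannot be dropped from i). A rule run on $U(\theta)=\theta^2/2$ explores a bounded set with high probability. A deep second well placed far outside that set changes $\mu$ but not the output.
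- The rule chooses the horizon for a given step and does not optimise the step. The restriction in ii) is mild: for $U=L|\theta|^2/2$, the law $\mu_h$ is far from $\mu$ in total variation once $Lh\sqrt d$ is large.
- The constants are very conservative. Theorem 1 is a complexity result, and practical use would need sharper constants.

The two halves of Theorem 1 rest on the following results.

**Theorem 3 (No pseudo-convergence).** *Assume $\mathcal H(L)$ and $h\le1/L$, and let $q=2\cdot10^6$. If $\kappa_n\le1/20$ for one value of $n$, then for all $k\ge n$,*
$$\mathrm{TV}(m_k,\mu_h)\le3\cdot2^{-k/(qn)},\qquad W_2^2(m_k,\mu_h)\le Cdnh\,2^{-k/(qn)},$$
$$|J_k-J_\infty|\le Cdn\,2^{-k/(2qn)}.$$

The quantity $\mathbb E|\Delta_n|$ is the first term of the series of Biswas et al. (2019), taken at time $n$ with lag $n$. Theorem 3 shows that this term alone certifies convergence.

Let $\Psi_t(y)$ be the solution of (1) started at $y$, with the same Brownian motion for all $y$. Let $\Xi_t=\int\Psi_t(y)\,\mu(dy)$.

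**Theorem 4 (Synchronisation).** *Under $\mathcal H(L)$, for all $t\ge0$,*
$$\int\mathbb E|\Psi_t(y)-\Xi_t|^2\,\mu(dy)\le\frac d\lambda\,e^{-\lambda t/2}.$$
*In particular, if $Y_0$ and $Y_0'$ both have law $\mu$ and the pair is independent of $B$, then $\mathbb E|\Psi_t(Y_0)-\Psi_t(Y_0')|^2\le4d\lambda^{-1}e^{-\lambda t/2}$.*

The exponent is optimal up to a factor 4. Indeed, decay at rate $2a$ gives decay of the variance at rate $2a$ along the semigroup, for every Lipschitz function. The spectral theorem then gives $\lambda\ge a$.

Earlier contraction estimates for this coupling use the smallest eigenvalue of $\nabla^2U$, pointwise or averaged along paths (see Cattiaux et al., 2022). That eigenvalue can be uninformative. If $U=\sum_iu(\theta_i)$ with $u''$ compactly supported, it vanishes outside a set of mass exponentially small in $d$, while $\lambda$ does not depend on $d$.

**State of the art comparison:** The rule also adapts to the class studied in [S].

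**Proposition 5.** *Assume $\mathcal H(L)$ and $h\le1/L$. Assume also that $U>0$ and $\nabla^2U\succeq cU^{-r}I_d$, with $c>0$ and $0\le r<1$. Suppose that the minimiser $\theta^*$ satisfies $|x_0-\theta^*|^2\le ad$ and $U(\theta^*)\le ad$. There is a constant $C_{a,c}$ such that, on the event of Theorem 1,*
$$\hat n\le2\big\lceil C_{a,c}\,d^r\log(2d)/h\big\rceil .$$

Taking $h=\varepsilon/(2Ld)$ gives the last line of Table 1.

| | Gradient evaluations for entropy at most $\varepsilon$ | Horizon |
|---|---|---|
| Durmus et al. (2019), averaged law | $\varepsilon^{-2}d^{\,1+2(1+r)}$ | a priori |
| Erdogdu and Hosseinzadeh (2021) | $\varepsilon^{-1}d^{\,3.5+2r(2+r)/(1+r)}$ | a priori |
| [S] | $\varepsilon^{-1}d^{\,1+2(1+r)^2}$ | a priori |
| Theorem 1 and Proposition 5 | $\varepsilon^{-1}d^{\,1+r}$ | found without $a,c,r$ |

Table 1: Costs for $0<r<1$, omitting logarithms and the dependence on $a,c,L$. The first three lines are as tabulated in [S].

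## 3 Proof of the main result

We use two lemmas, proved in Appendices A and B.1.

**Lemma 6.** *For all $n\ge1$ and $x,y,z\in\mathbb R^d$:*

*a) As a function of the starting point and of the noise $\xi\in\mathbb R^{nd}$,*
$$|\Phi_n(x;\xi)-\Phi_n(y;\xi')|\le|x-y|+\sigma_n|\xi-\xi'|.$$

*b) $\mathrm{TV}(\delta_xP^n,\delta_yP^n)\le0.4\,|x-y|/\sigma_n$.*

*c) If $f\ge0$ is 1-Lipschitz and $u=P^nf$, then*
$$u(y)\le1.4\,u(z)+|y-z|-0.2\min\{|y-z|,\sigma_n\}.$$

Part c) is the source of all contraction below. It says that $u$ has slope strictly less than one near any point where it is small.

**Lemma 7.** *For $k\ge1$ and $w=W_2(m_k,\mu_h)$, we have $|J_k-J_\infty|\le3\sqrt{d/h}\,w+w^2/h$.*

### 3.1 A small statistic forces convergence

**Proof of Theorem 3.** Write $\Phi=\Phi_n$, $K=P^n$ and $\kappa=\kappa_n$. Measure lengths in units of $\sigma_n$, so that $\sigma_n=1$. Define
$$D_x=|\Phi(x)-\Phi(x_0)|,\qquad V(x)=\mathbb ED_x .$$
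By Lemma 6a) and (F4), $V$ is 1-Lipschitz and $\operatorname{Var}D_x\le4$. Also $V(x_0)=0$, and $KV(x_0)=\kappa$ by the definition of $\Delta_n$.

*Step 1: $V$ has a negative drift.* Since $V$ is 1-Lipschitz,
$$KV(x)-KV(x_0)=\mathbb E\big[V(\Phi(x))-V(\Phi(x_0))\big]\le V(x).$$
Integrating against $\delta_{x_0}K$ gives $K^2V(x_0)\le2\kappa\le0.1$.

Apply Lemma 6c) to $u=KV$, with $y=\Phi(x)$ and $z=\Phi(x_0)$, and take expectations:
$$K^2V(x)\le0.14+V(x)-0.2\,\mathbb P(D_x\ge1).$$
If $V(x)\ge11$, Chebyshev's inequality gives $\mathbb P(D_x<1)\le0.04$. Therefore
$$K^2V\le V-0.05\ \text{ on }\{V\ge11\},\qquad K^2V\le11.14\ \text{ on }\{V<11\}. \tag{3}$$

*Step 2: the drift is geometric.* Put $G=e^{V/40}$ and $\gamma=e^{-1/1600}$. The variable $V(\Phi_{2n}(x))$ is a $\sqrt2$-Lipschitz function of the noise. Hence (F4) gives
$$K^2G\le\exp\big(K^2V/40+1/1600\big).$$
With (3), this yields $K^2G\le\gamma G+2$. Since $1/(1-\gamma)\le1601$,
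$$K^{2i}G\le\gamma^iG+3202\qquad(i\ge0). \tag{4}$$
Evaluate (4) at $x_0$ and let $i\to\infty$. By (F1) and truncation of $G$, we get $\mu_h(G)\le3202$.

*Step 3: contraction.* We use a weighted norm, as in Hairer and Mattingly (2011). Let $R=13000$ and
$$\|\nu\|=\int(1+G/R)\,d|\nu|.$$
Let $\nu$ be a signed measure of total mass zero with $\|\nu\|<\infty$. Couple the first $n$ steps synchronously and apply Lemma 6b) to the remaining $(q-1)n$ steps:
$$\mathrm{TV}(\delta_xK^q,\delta_{x_0}K^q)\le\frac{0.4\,V(x)}{\sqrt{q-1}} .$$
Moreover,
$$V=40\log G\le40(\log R+G/R)\le380\,(1+G/R).$$
Since $\nu K^q=\int(\delta_xK^q-\delta_{x_0}K^q)\,\nu(dx)$, it follows that
$$|\nu K^q|(\mathbb R^d)\le\frac{304}{\sqrt{q-1}}\,\|\nu\|\le\frac14\|\nu\|.$$
On the other hand, (4) gives
$$\int\frac GR\,d|\nu K^q|\le\int\Big(\gamma^{q/2}\frac GR+\frac{3202}R\Big)d|\nu|\le\frac14\|\nu\|.$$
Thus $\|\nu K^q\|\le\|\nu\|/2$. As $\|\delta_{x_0}-\mu_h\|\le3$, we obtain
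$$\|m_{iqn}-\mu_h\|\le3\cdot2^{-i}\qquad(i\ge0). \tag{5}$$

*Step 4: conclusion.* The total variation distance is at most half this norm, and it does not increase along the chain. This proves the first bound.

Let $\bar x=\mathbb E\Phi(x_0)$. By (F4), $\mathbb E|\Phi(x_0)-\bar x|^2\le d$. Hence
$$\mathbb E|\Phi(x)-\bar x|^2\le2(V(x)^2+4)+2d\le Cd\,(1+G(x)/R).$$
Any two laws satisfy $W_2^2(\alpha,\beta)\le2\int|x-\bar x|^2d|\alpha-\beta|$ (Villani, 2009, Theorem 6.15). Apply this to $m_{iqn}K$ and $\mu_hK=\mu_h$, and use (5):
$$W_2^2(m_{(iq+1)n},\mu_h)\le Cd\,2^{-i}.$$
By Lemma 6a), $W_2(m_k,\mu_h)$ does not increase with $k$. Restoring the unit $\sigma_n^2=2nh$ proves the second bound. The third follows from Lemma 7. ∎

### 3.2 Convergence forces a small statistic

To transfer Theorem 4 to ULA, we need a strong error bound, proved in Appendix B.2.

**Lemma 8.** *Build $\Phi_n$ from the increments $\xi_k=(B_{kh}-B_{(k-1)h})/\sqrt h$ of the Brownian motion driving $\Psi$. If $nh\ge1/L$, then*
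$$\int\mathbb E|\Phi_n(y)-\Psi_{nh}(y)|^2\,\mu(dy)\le25\,L^2h^2d\cdot nh .$$

**Proposition 9.** *Assume $h\le1/(2000L\sqrt d)$ and $n_*<\infty$. Then $\lambda^{-1}\le Cn_*h$. Moreover, for an absolute constant $C'$,*
$$\kappa_n\le\frac1{60}\qquad\text{whenever}\qquad n\ge C'\Big(n_*+\frac{\log(2d)}{\lambda h}\Big).$$

**Proof.** Write $m=m_{n_*}$ and $\sigma=\sigma_{n_*}$.

*Step 1: consequences of having converged.* Let $f$ be 1-Lipschitz. By Lemma 6a) and (F4), $\operatorname{Var}_mf\le\sigma^2$. Chebyshev's inequality and $\mathrm{TV}(m,\mu)\le1/4$ give
$$\mu\big(|f-m(f)|\le4\sigma\big)\ge11/16. \tag{6}$$
Take $f=\operatorname{dist}(\cdot,A)$ with $\mu(A)\ge1/2$. The event in (6) meets $A$, so $m(f)\le4\sigma$ and $\mu(f\le8\sigma)\ge11/16$. By (F3), $\lambda^{-1}\le C\sigma^2$.

For a general 1-Lipschitz $f$, the event $\{|f-\mu(f)|\le2\lambda^{-1/2}\}$ has $\mu$-mass at least $3/4$. It therefore meets the event in (6). By Kantorovich duality,
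$$w:=W_1(m,\mu)\le4\sigma+2\lambda^{-1/2}\le C\sigma .$$

*Step 2: the lagged chain.* Let $n$ be as in the statement and put $t=(n-n_*)h$. We will see after Lemma 10 that $\lambda\le2L$. So, for $C'$ large, $t\ge nh/2\ge1/L$.

The kernel $P$ does not increase $W_1$, and $\Psi_{nh}$ preserves $\mu$. Lemma 8 thus gives
$$W_1(m_{n+n_*},\mu)\le W_1(mP^n,\mu P^n)+W_1(\mu P^n,\mu)\le w+5Lh\sqrt{dnh}. \tag{7}$$

*Step 3: merging.* After their first $n_*$ common steps, the two chains defining $\Delta_n$ have laws $m$ and $m_{n+n_*}$. Let $\tilde\Phi$ be the map formed by the remaining $n-n_*$ steps. Realise it through a Brownian motion independent of the past, and let $\Xi_t$ correspond to that Brownian motion.

The function $F(y)=\mathbb E|\tilde\Phi(y)-\Xi_t|$ is 1-Lipschitz. By Lemma 8 and Theorem 4,
$$\mu(F)\le5Lh\sqrt{dnh}+\sqrt{d/\lambda}\;e^{-\lambda nh/8}.$$
The triangle inequality through $\Xi_t$, followed by (7), gives
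$$\mathbb E|\Delta_n|\le m(F)+m_{n+n_*}(F)\le2\mu(F)+2w+5Lh\sqrt{dnh}.$$
Dividing by $\sigma_n$, we find
$$\kappa_n\le C\sqrt{\frac{n_*}n}+11Lh\sqrt d+\sqrt{\frac{2d}{\lambda nh}}\;e^{-\lambda nh/8}.$$
The middle term is below $1/180$. So are the other two when $C'$ is large enough. ∎

### 3.3 Proof of Theorem 1 and Corollary 2

By Lemma 6a), $|\Delta_n|/\sigma_n$ is 2-Lipschitz in the noise of $\Phi_n$ and 1-Lipschitz in that of $\Phi_n'$. It is therefore $\sqrt5$-Lipschitz in the pair. For $n=2^j$, (F4) gives
$$\mathbb P\big(|\hat\kappa_n-\kappa_n|>1/60\big)\le2e^{-N_j/36000}\le\frac\delta{(j+1)(j+2)} .$$
These bounds sum to $\delta$. We work on the event where $|\hat\kappa_n-\kappa_n|\le1/60$ for all dyadic $n$. On it,
$$\kappa_n\le1/60\ \Longrightarrow\ \hat\kappa_n\le1/30\ \Longrightarrow\ \kappa_n\le1/20. \tag{8}$$

We have $\mathbb E|\Delta_n|\le\mathbb E|x_0-\theta_n|$. This is bounded in $n$, because $W_1(m_n,\mu_h)$ is finite and non-increasing. Hence $\kappa_n\to0$ and the rule stops.

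By (8), $\kappa_{\hat n}\le1/20$, so Theorem 3 and (F2) give i). Proposition 9 and (8) give ii).

For the corollary, apply i) with $\varepsilon/2$. This shows that $J_k\le\varepsilon$ for all $k\ge\hat k$. Pinsker's inequality and $\varepsilon\le1/8$ give $n_*\le k_\varepsilon$, and the remaining bounds follow from ii). ∎

## 4 Synchronisation without strong convexity

### 4.1 A functional inequality for vector fields

Write $H=\nabla^2U$, and let $\|\cdot\|$ now denote the Hilbert–Schmidt norm. For a vector field $v\in H^1(\mu;\mathbb R^d)$, set
$$\mathcal E_1(v)=\int\big(\|\nabla v\|^2+\langle Hv,v\rangle\big)\,d\mu .$$
This is the form of Helffer and Sjöstrand (1994). We need a lower bound on all vector fields, including those that are not gradients. Related comparisons for differential forms on convex domains are due to Guerini and Savo (2004).

**Lemma 10.** *For every $v\in H^1(\mu;\mathbb R^d)$, we have $\mathcal E_1(v)\ge\frac\lambda2\int|v|^2d\mu$.*

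**Proof.** Since $H$ is bounded, we may assume by density that $v$ is smooth and compactly supported. Put $\nabla^*v=\langle\nabla U,v\rangle-\operatorname{div}v$. Two integrations by parts give
$$\int(\nabla^*v)^2d\mu=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+\langle Hv,v\rangle\Big)d\mu\le\mathcal E_1(v).$$
Let $e=\int v\,d\mu$, and let $\varphi$ be the function $\langle e,\cdot\rangle$ minus its mean. Then
$$|e|^2=\int\langle v,\nabla\varphi\rangle\,d\mu=\int\varphi\,\nabla^*v\,d\mu\le\lambda^{-1/2}|e|\,\mathcal E_1(v)^{1/2}.$$
So $|e|^2\le\mathcal E_1(v)/\lambda$. The Poincaré inequality and $H\succeq0$ also give $\int|v-e|^2d\mu\le\mathcal E_1(v)/\lambda$. Adding the two bounds proves the lemma. ∎

Applied to a constant field, the lemma shows that $\lambda\le2L$.

### 4.2 Proof of Theorem 4

Let $Q_t=e^{t\mathcal L}$ be the semigroup of (1), which is self-adjoint on $L^2(\mu)$. Fix $y$ and put $Y_t=\Psi_t(y)$. Define matrices $A_{s,t}$ by
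$$\partial_tA_{s,t}=-H(Y_t)A_{s,t},\qquad A_{s,s}=I_d.$$
They are contractions, and $\nabla\Psi_t(y)=A_{0,t}$. They also satisfy $\partial_sA_{s,t}=A_{s,t}H(Y_s)$, so
$$I_d-A_{0,t}^\top A_{0,t}=\int_0^t\Big(H(Y_s)\,A_{s,t}^\top A_{s,t}+A_{s,t}^\top A_{s,t}\,H(Y_s)\Big)ds. \tag{9}$$

Put $S_t(y)=\mathbb E[A_{0,t}^\top A_{0,t}]$. On $L^2(\mu;\mathbb R^{d\times d})$, let $Q_t$ act entrywise and define $\mathcal BS=HS+SH$. The operator $\mathcal B$ is bounded and self-adjoint. Taking expectations in (9) and using the Markov property gives
$$S_t=I_d-\int_0^tQ_s\,\mathcal BS_{t-s}\,ds .$$
This is Duhamel's equation for the generator $\mathcal L-\mathcal B$. Its bounded solution is unique by Gronwall's lemma, so $S_t=e^{t(\mathcal L-\mathcal B)}I_d$.

The quadratic form of $\mathcal B-\mathcal L$ at a matrix field $S$ with columns $v_1,\dots,v_d$ is
$$\sum_{i=1}^d\mathcal E_1(v_i)+\int\operatorname{tr}(SHS^\top)\,d\mu .$$
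The last term is non-negative by convexity. By Lemma 10, the spectrum of $\mathcal B-\mathcal L$ therefore lies in $[\lambda/2,\infty)$. Consequently
$$\int\mathbb E\|\nabla\Psi_t\|^2d\mu=\big\langle I_d,\,e^{t(\mathcal L-\mathcal B)}I_d\big\rangle\le d\,e^{-\lambda t/2}. \tag{10}$$

Finally, fix the Brownian path and apply the Poincaré inequality to each coordinate of the Lipschitz map $\Psi_t$:
$$\int|\Psi_t-\Xi_t|^2d\mu\le\lambda^{-1}\int\|\nabla\Psi_t\|^2d\mu .$$
Taking expectations and using (10) proves the first claim. The second follows from the triangle inequality through $\Xi_t$. ∎

## 5 The Kurdyka–Łojasiewicz case

**Proof of Proposition 5.** By (8), it suffices to show that $\kappa_n\le1/60$ when $nh\ge C_{a,c}d^r\log(2d)$. We may assume $nh\ge1$.

Convexity and smoothness give
$$\langle\nabla U(x),x-\theta^*\rangle\ge U(x)-U(\theta^*)+|\nabla U(x)|^2/(2L).$$
Since $h\le1/L$, it follows that
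$$\mathbb E|\theta_{k+1}-\theta^*|^2\le\mathbb E|\theta_k-\theta^*|^2-2h\,\mathbb E[U(\theta_k)-U(\theta^*)]+2hd. \tag{11}$$

Let $X_k$ and $X_k'$, for $0\le k\le n$, be the two coupled chains. Their laws are $m_k$ and $m_{n+k}$. Put $M_k=U(X_k)+U(X_k')$ and $\bar M=n^{-1}\sum_{k<n}M_k$. Summing (11) gives
$$\mathbb E\bar M\le(3a+2)d,\qquad \mathbb E|X_0-X_0'|^2\le2(a+1)d\,\sigma_n^2 .$$

By convexity, $U\le M_k$ on the segment $[X_k,X_k']$. Hence $\nabla^2U\succeq cM_k^{-r}I_d$ there, and step $k$ multiplies the distance by at most $1-hcM_k^{-r}$. Jensen's inequality yields
$$|\Delta_n|\le|X_0-X_0'|\exp\big(-c\,nh\,\bar M^{-r}\big).$$

Let $p=10^{-6}$. By Markov's inequality, outside an event of probability at most $2p$,
$$\bar M\le(3a+2)d/p\qquad\text{and}\qquad|X_0-X_0'|^2\le2(a+1)d\sigma_n^2/p .$$
For $C_{a,c}$ large enough, these bounds imply $|\Delta_n|\le\sigma_n/200$.

The variable $T=(|\Delta_n|/\sigma_n-1/200)_+$ is thus non-zero with probability at most $2p$. Its variance is at most 5, by (F4). By Cauchy–Schwarz, $(\mathbb ET)^2\le2p\,(5+(\mathbb ET)^2)$, so $\mathbb ET\le0.004$. Therefore $\kappa_n\le0.009<1/60$. ∎

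## A Basic properties of the scheme: proof of Lemma 6

The map $\Gamma(x)=x-h\nabla U(x)$ is 1-Lipschitz, because $0\preceq I_d-hH\preceq I_d$. Part a) follows by induction and Cauchy–Schwarz.

For b) and c) we use a discrete form of the Bismut–Elworthy–Li formula. By mollification, we may assume that $f$ is $C^1$ with bounded gradient. Fix a unit vector $e$, and put $F=f(\Phi_n(x))$ and $e_k=\nabla\Phi_k(x)e$. Then $|e_k|\le1$, and $e_k$ depends only on $\xi_1,\dots,\xi_{k-1}$.

Gaussian integration by parts in $\xi_k$ and the chain rule give
$$\mathbb E\big[F\,\langle\xi_k,e_k\rangle\big]=\sqrt{2h}\;\partial_eP^nf(x)\qquad(1\le k\le n).$$
Let $g_1,\dots,g_n$ be standard real Gaussians, independent of each other and of $\xi$. Set
$$\zeta=\frac1{\sqrt n}\sum_{k=1}^n\Big(\langle\xi_k,e_k\rangle+\sqrt{1-|e_k|^2}\;g_k\Big).$$
Given the past, each summand is standard Gaussian, so $\zeta$ is standard Gaussian. The terms in $g_k$ are uncorrelated with $F$. Hence
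$$\partial_eP^nf(x)=\mathbb E[F\zeta]/\sigma_n. \tag{12}$$

We have $\mathbb E\zeta_+=(2\pi)^{-1/2}\le0.4$ and $\operatorname{Var}\zeta_+=\frac12-\frac1{2\pi}\le0.36$. If $0\le f\le1$, then (12) is at most $0.4/\sigma_n$, which proves b).

For c), take $\sigma_n=1$ by scaling. Since $F\ge0$ and $\operatorname{Var}F\le1$,
$$\partial_eu(x)\le\mathbb E[F\zeta_+]=\mathbb EF\,\mathbb E\zeta_++\operatorname{Cov}(F,\zeta_+)\le0.4\,u(x)+0.6. \tag{13}$$
The function $u$ is also 1-Lipschitz. Let $\ell=\min\{|y-z|,1\}$, and move along the segment from $z$ to $y$. At distance $s\le\ell$ from $z$, (13) bounds the slope by $0.6+0.4(u(z)+s)$. On the rest of the segment the slope is at most one. Integrating gives
$$u(y)-u(z)\le0.4\,u(z)+0.8\,\ell+|y-z|-\ell . \qquad∎$$

## B Proofs of the lemmas in Section 3

### B.1 Proof of Lemma 7

This is a Wasserstein continuity estimate of the kind proved by Polyanskiy and Wu (2016).

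Both $m_k$ and $\mu_h$ are convolutions of a law of finite second moment with $\mathcal N(0,2hI_d)$. Any such density $\beta$ satisfies
$$\nabla^2\log\beta\succeq-I_d/(2h),\qquad\int|\nabla\log\beta|^2\beta\le d/(2h).$$
Let $\alpha$ and $\beta$ be the two laws, in either order. Use $\mathrm{KL}(\alpha|\beta)\ge0$, and then expand $\log\beta$ along an optimal coupling:
$$\int\alpha\log\alpha\ge\int\alpha\log\beta\ge\int\beta\log\beta-\sqrt{\frac d{2h}}\;w-\frac{w^2}{4h}.$$

Smoothness gives $PU\le U-\frac h2|\nabla U|^2+Lhd$. Integrating against $\mu_h$, we get $\int|\nabla U|^2d\mu_h\le2Ld$. Hence
$$|m_k(U)-\mu_h(U)|\le\sqrt{2Ld}\;w+Lw^2/2 .$$
Adding the two estimates and using $L\le1/h$ proves the lemma. ∎

### B.2 Proof of Lemma 8

Pedrotti and Whalley (2026) obtained the order $h\sqrt d$ for the Wasserstein bias under strong convexity. We need a pathwise bound under convexity alone. We obtain it by the classical device of a Poisson equation (see Mattingly et al., 2010).

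Let $Y$ be the stationary diffusion, write $y_k=Y_{kh}$, and start (2) at $\theta_0=y_0$. Put $b=\nabla U$, and let $\|\cdot\|_2$ denote $L^2$ norms. Integration by parts gives $\|b\|_2^2=\int\Delta U\,d\mu\le Ld$. The Dirichlet form satisfies $\mathcal E(b)=\int\|H\|^2d\mu\le L^2d$. By the spectral theorem, every $g$ in the form domain satisfies
$$\|g(Y_t)-g(Y_0)\|_2^2=2\langle g,(I-Q_t)g\rangle\le2t\,\mathcal E(g). \tag{14}$$

Define
$$\eta_k=\int_{kh}^{(k+1)h}\big(b(Y_t)-b(y_k)\big)\,dt,\qquad D_k=b(\theta_k)-b(y_k).$$
Then $\theta_{k+1}-y_{k+1}=\theta_k-y_k-hD_k+\eta_k$.

The function $\phi(s)=(1-e^{-s})^{-1}-s^{-1}$, with $\phi(0)=1/2$, takes values in $[1/2,1]$ on $[0,\infty)$. Set $\chi=h\,\phi(-h\mathcal L)\,b$. Spectral calculus gives
$$(Q_h-I)\chi=\int_0^h(Q_tb-b)\,dt,\qquad\|\chi\|_2^2\le Lh^2d,\qquad\mathcal E(\chi)\le L^2h^2d .$$
By the first identity, the variables $R_k=\eta_k-\chi(y_{k+1})+\chi(y_k)$ are martingale differences. By (14),
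$$\|R_k\|_2\le\Big(\frac23+1\Big)\sqrt{2L^2h^3d},\qquad\text{so}\qquad\|R_k\|_2^2\le6L^2h^3d .$$

Put $z_k=\theta_k-y_k-\chi(y_k)$, so that $z_{k+1}=z_k-hD_k+R_k$. Co-coercivity gives $\langle D_k,\theta_k-y_k\rangle\ge|D_k|^2/L$. Since $h\le1/L$,
$$|z_k-hD_k|^2\le|z_k|^2-\frac hL|D_k|^2+2h|D_k|\,|\chi(y_k)|\le|z_k|^2+hL\,|\chi(y_k)|^2 .$$
The variable $R_k$ is orthogonal to $z_k-hD_k$. Therefore $\|z_{k+1}\|_2^2\le\|z_k\|_2^2+7L^2h^3d$. As $z_0=-\chi(y_0)$, we conclude that
$$\|\theta_n-y_n\|_2\le2h\sqrt{Ld}+\sqrt7\,Lh\sqrt{dnh}\le5Lh\sqrt{dnh},$$
where the last step uses $nh\ge1/L$. ∎
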